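# The Memory Needed to Predict an Autoregression of Barron Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one-step prediction of an autoregression $y_t=f(y_{t-1},\dots,y_{t-d})+e_t$ with Gaussian noise, by algorithms that read $N$ observations once and keep $S$ bits. The function $f$ belongs to the Barron class of smoothness $s$. For every fixed $d\ge1$ and $s>0$, the minimax excess quadratic risk is, up to logarithmic factors,

$$N^{-\frac{d+2s}{2d+2s}}+S^{-\frac{d+2s}{d}}+\min\Big\{N^{-s/d}S^{-1/2},\ (NS)^{-\frac{2s}{d+2s}}\Big\}.$$

The first term is the risk with unlimited memory, and the second is the error of describing $f$ in $S$ bits. The third is the cost of finding the frequencies of $f$. It matters exactly when $s<d/2$. In that case a rate-optimal predictor needs polynomially more memory than is required to write down its estimate. The upper bound is attained in polynomial time for fixed $d$. The lower bound rests on a memory inequality for bounded orthogonal alternatives that holds at every sample size.

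## 1 Introduction

Suppose that we observe

$$y_t=f(Y_{t-1})+e_t,\qquad Y_t=(y_t,\dots,y_{t-d+1})^T,\qquad t=1,\dots,N,\tag{1}$$

and wish to predict $y_{N+1}$. The function $f:\mathbf R^d\to\mathbf R$ is bounded and unknown, the $e_t$ are independent $\mathcal N(0,\sigma^2)$ variables, and $Y_0\in\mathbf R^d$ is arbitrary. The mean squared error of a prediction $\widehat y$ exceeds $\sigma^2$ by $E(\widehat y-f(Y_N))^2$. We call this excess the risk.

Recursive methods are attractive here because they discard each observation after using it. We ask how much they must remember.

**Definition 1** *A recursive algorithm with $S$ bits of memory has a state $V_t\in\{0,1\}^S$. The state $V_0$ is fixed, $V_t=\Psi_t(V_{t-1},y_t)$, and the output is a function of $V_N$. The maps are arbitrary measurable functions. They may all depend on a random seed, independent of the data, which is not counted in $S$.*

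The same definition applies to any other stream of observations. For a class $\mathcal F$ we put

$$\mathcal R(N,S;\mathcal F)=\inf\ \sup_{f\in\mathcal F,\ Y_0}E(\widehat y-f(Y_N))^2,$$

where the infimum is over these algorithms.

### 1.1 Barron's class

**Definition 2** *Let $s,L>0$ and $W\ge1$. The class $\mathcal B_s^d(L,W)$ consists of the real functions $f(x)=\int e^{i\omega^Tx}F(d\omega)$, with $F$ a complex measure, such that*

$$\int(1+|\omega|/W)^s\,|F|(d\omega)\le L.$$

Barron's condition [1] corresponds to $s=W=1$. Juditsky and Delyon [10] studied (1) over a class $\mathcal F_N^d(L,\nu)$ whose bandwidth grows with $N$. It is defined by $|F|(\mathbf R^d)\le L$ and $|F|\{|\omega|>\rho\}\le N^\nu/\rho$. They obtained the risk $O(\sqrt{\ln N/N})$ by mirror descent, and a matching lower bound for $d=\nu=1$. See [5] for a recent analysis of mirror descent under dependence.

The algorithm of [10] keeps one number for each point of a frequency grid, about $N^{(1+\nu)d}$ numbers in all. Barron's approximation theorem shows that about $\sqrt N$ numbers describe $f$ with the same accuracy. Can a recursive algorithm work within the space needed for its answer?

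For regression over Sobolev classes it essentially can [13, 19]. For Barron classes we show that this is so if and only if $s\ge d/2$, when the bandwidth is fixed. For $s=W=1$, the exponents of $N$ are as follows.

| $d$ | 1 | 2 | 3 | 4 | 10 | $d\to\infty$ |
|---|---|---|---|---|---|---|
| bits to describe a rate-optimal estimate | 1/4 | 1/3 | 3/8 | 2/5 | 5/11 | 1/2 |
| bits to compute one recursively | 1/4 | 1/3 | 9/16 | 7/10 | 49/55 | 1 |

For the class of [10] with $\nu d\ge1$, the risk is $\min(N,S)^{-1/2}$ up to logarithms. Thus no recursive method reaches the optimal rate with substantially less memory than the sample itself occupies.

Our lower bound belongs to the line of work started by Raz [14] and developed in [6, 7]. There one must identify one of $M$ alternatives, each of strength $\epsilon$, from $T$ independent observations. Garg, Kothari, Liu and Raz [6] conjectured that noisy parity requires memory of order $\epsilon^{-2}\ln^2M$. This was recently proved [20, 21] for $T$ up to a fractional power of $M$; the parity theorem of [21] allows any power below $1/2$. Other papers prove bounds of the form $ST\gtrsim M/\epsilon^2$, using independent coordinates or conditions on higher-order correlations [3, 16, 17].

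In our problem the decisive alternatives have $M\le T$, and the trigonometric system has many higher-order correlations. We therefore prove an inequality that holds for all $T$ and uses only boundedness and orthogonality. It loses logarithmic factors, which [20, 21] do not lose in their range.

Section 2 states this inequality. Section 3 gives the predictor, its risk, and the matching lower bound. Section 4 contains the proofs.

## 2 Search with bounded memory

Let $\mathcal X$ be a set of $M\ge2$ elements, and let $p$ be a probability measure. An index $x$ is drawn uniformly from $\mathcal X$. Given $x$, the observations $z_1,\dots,z_T$ are independent, with density $1+g_x$ with respect to $p$.

**Assumption 1.** For all $x$, $\int g_x\,dp=0$ and $|g_x|\le\epsilon\le1$.

**Assumption 2.** For all real $(c_x)$, $\ \int(\sum_xc_xg_x)^2dp\le\epsilon^2\sum_xc_x^2$.

For pairwise orthogonal $g_x$, the second assumption follows from the first.

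**Theorem 1** *There are absolute constants $\kappa_0,\kappa_1>0$ with the following property. Let Assumptions 1 and 2 hold, put $\ell=\ln(2MT)$, and suppose that*

$$\ell\le S\le\kappa_0\,\epsilon^{-2}\ell^{-5}.$$

*If a recursive algorithm with $S$ bits of memory outputs a list $\mathcal L\subset\mathcal X$ of size at most $J$, where $J\ge1$, then*

$$P(x\in\mathcal L)\le\kappa_1\,\frac{J+\ell^3\epsilon^2ST}{M}.\tag{2}$$

To interpret (2), ignore logarithms. Testing one candidate takes $\epsilon^{-2}$ observations, and $S$ candidates can be tested at once. Exhaustive search therefore covers $\epsilon^2ST$ candidates. The theorem says that no algorithm does better until its memory reaches $\epsilon^{-2}$ bits.

## 3 Main result

From now on $d,s,L,\sigma$ and $\nu\ge0$ are fixed, and $1\le W\le N^\nu$. The predictor knows these parameters and $N$. Put $\alpha=s/d$ and, for real $M\ge1$,

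$$a(M)=\min\{1,W^sM^{-\alpha}\},\qquad \epsilon(M)^2=\frac1N+\frac1S\min\Big\{1,\frac MN\Big\}.$$

Here $a(M)$ is the order of the Fourier mass allowed beyond the first $M$ frequencies, and $\epsilon(M)$ is the smallest amplitude that can be located among $M$ frequencies. The rate is

$$r(N,S)=\frac{a(S)^2}{S}+r_0,\qquad r_0=\sup_{M\ge1}\min\{M\epsilon(M)^2,\ a(M)\epsilon(M),\ a(M)^2\}.\tag{3}$$

The predictor works separately on cubes of side 2. On each cube it improves a sparse trigonometric approximation in successive rounds. It scans the frequency bands with fewer than about $N$ elements, $S$ frequencies at a time, and treats larger bands from a stored subsample. Its ingredients are iterative thresholding (cf. [9]) and the median of means [11].

By rescaling we take $\sigma=1$. Fix a smooth $\chi\ge0$ supported in $(-1,1)^d$ with $\sum_{w\in\mathbf Z^d}\chi(x-w)=1$. For $k\in\mathbf Z^d$ and $j\ge0$ let

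$$\varphi_k(x)=\cos(\pi k^Tx)+\sin(\pi k^Tx),\qquad B_j=\{k:2^j\le1+|k|_\infty<2^{j+1}\},\qquad M_j=2^{jd}.$$

The $\varphi_k$ form an orthonormal basis for the uniform probability on each cube $Q_w=w+[-1,1)^d$. We identify a function on $Q_w$ with its coefficient vector. Let $j_*=O(\ln N)$ be the least $j$ with $a(M_j)\le1/N$. The constants $C_0,C_1,C_2$ below are chosen sufficiently large, in this order.

**Algorithm 3.1**

1. Put $\Delta=\lceil\ln^2N\rceil$. Use only the pairs $(X_i,Z_i)=(Y_{i\Delta-1},y_{i\Delta})$ with $1\le i\le n=\lfloor N/\Delta\rfloor-1$.

2. Treat all $w\in\mathbf Z^d$ with $|w|\le4\sqrt{\ln N}$ in parallel. For each $w$ put
$$p_w=e^{-|w|^2/2},\qquad K_w=e^{C_0(1+|w|)},\qquad\Gamma_w=C_2K_wp_w^{-1/2}\ln^2N.$$
Divide the pairs into $R=\lceil2K_w^2\ln N\rceil$ rounds of length $m=\lfloor n/R\rfloor$. Start from $v=0$, and perform items 3 and 4 in each round.

3. For all $j\le j_*$ in parallel, and for $k\in B_j$, estimate the mean of
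$$\xi_k=\frac{1_{Q_w}(X)}{K_wp_w}\big(Z\chi(X-w)-v(X)\big)\varphi_k(X)$$
from $m_j$ pairs, chosen as follows.
   - If $M_j\le N$, split $B_j$ into $\lceil|B_j|/S\rceil$ groups of at most $S$ indices. Give each group its own stretch of $m_j=\lfloor m/\lceil|B_j|/S\rceil\rfloor$ pairs.
   - If $M_j>N$, store $m_j=\min(m,S)$ pairs, and then treat the indices one at a time.

   The estimate $\widehat\xi_k$ is the median of the means of $b=\lceil C_1\ln N\rceil$ equal blocks. It is $0$ if $m_j<b$.

4. As each estimate becomes available, compute $\operatorname{soft}_{\tau_j}(v_k+\widehat\xi_k)$, where $\tau_j=\Gamma_w\epsilon(M_j)$ and $\operatorname{soft}_\tau(t)=\operatorname{sign}(t)(|t|-\tau)_+$. Retain only the $S$ values of largest modulus. At the end of the round, project this vector onto the Euclidean ball of radius $L$ to obtain the new $v$.

5. Let $v^w$ be the last iterate. Output $\sum_wv^w(Y_N)1_{Q_w}(Y_N)$, clipped to $[-L,L]$.

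With $O(\ln N)$ bits per number, the algorithm uses $O(S\ln^{3+d/2}N)$ bits. To meet a given budget we run it with a correspondingly smaller parameter.

**Theorem 2** *There is $\kappa=\kappa(d,s)$ such that the following holds for all large $N$, uniformly in $S\ge1$ and $1\le W\le N^\nu$. Some recursive predictor with $S$ bits of memory, and running time polynomial in $N$, satisfies*

$$E(\widehat y-f(Y_N))^2\le r(N,S)\ln^\kappa N$$

*for every $Y_0$ and every $f$ with*

$$|F|(\mathbf R^d)\le L,\qquad|F|\{|\omega|>\rho\}\le L(W/\rho)^s\quad\text{for all }\rho>0.\tag{4}$$

*In particular, the bound holds on $\mathcal B_s^d(L,W)$.*

### 3.1 Lower bound

No algorithm improves on this by more than logarithmic factors, even with unlimited computation between observations.

**Theorem 3** *There is $\kappa=\kappa(d,s)$ such that for all large $N$, uniformly in $S\ge1$ and $1\le W\le N^\nu$,*

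$$\mathcal R\big(N,S;\mathcal B_s^d(L,W)\big)\ge r(N,S)\ln^{-\kappa}N.$$

*This holds already for the known initial state $Y_0=0$.*

We write $\approx$ for equality up to powers of $\ln N$.

**Corollary 1** *For all fixed $d\ge1$ and $s>0$,*

$$\mathcal R\big(N,S;\mathcal B_s^d(L,1)\big)\approx N^{-\frac{d+2s}{2d+2s}}+S^{-\frac{d+2s}{d}}+\min\Big\{N^{-s/d}S^{-1/2},\ (NS)^{-\frac{2s}{d+2s}}\Big\}.\tag{5}$$

*Put*

$$\mu=\frac{d}{2(d+s)}\ \text{ if }s\ge\frac d2,\qquad\mu=\frac1{d+s}\min\Big\{d-\frac{2s^2}d,\ \frac{d^2}{4s}\Big\}\ \text{ if }s<\frac d2.$$

*With $N^\mu$ bits, the risk is within logarithmic factors of the risk with unlimited memory. With $N^{\mu'}$ bits, for any fixed $\mu'<\mu$, it is larger by a power of $N$.*

**Corollary 2** *If $\nu d\ge1$, then $\mathcal R\big(N,S;\mathcal F_N^d(L,\nu)\big)\approx\min(N,S)^{-1/2}$.*

**Comments.**

1. The first term of (5) follows from the classical theory of $\ell_1$-balls [4], and the second from a counting argument. The new content is the third term, and the fact that the three terms together are attained.

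2. Theorems 2 and 3 also hold for regression with independent $\mathcal N(0,\sigma^2I)$ regressors. Both proofs pass through independent observations.

3. We do not determine the logarithmic factors. The threshold for $N$ and the degree of the running time depend on the fixed parameters, and no uniformity in $d$ is claimed.

## 4 Proofs

The letters $c,C$ denote positive constants. They are absolute in Section 4.1. Afterwards they may depend on $d,s,L,\nu$, and $N$ is assumed large.

### 4.1 Proof of Theorem 1

Conditioning on the seed, we may assume that the algorithm is deterministic. By adding idle steps, which at most doubles $T$, we arrange $T=2^n$ with $n\ge1$. We keep the original $\ell$, so that $MT\le e^\ell$ and $n\le2\ell$. Put $\eta=1/n$.

In this proof $E$ refers to independent observations with law $p$, and $E_{t-1}$, $P_{t-1}$ denote conditioning on $z_1,\dots,z_{t-1}$.

**Step 1.** We truncate likelihood ratios, an idea taken from [7, 14]. Here the truncation is done on every dyadic time interval.

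For a dyadic interval $I=(t_0,t_1]$ let $\mathcal G_I=\sigma(V_{t_0},V_{t_1})$. If $|I|>1$, let $I'$ and $I''$ be its left and right halves. Call a random variable *local to $I$* if it is a function of $V_{t_0}$ and $(z_t)_{t\in I}$. Fixing the states at the endpoints and at the midpoint imposes separate conditions on the observations in the two halves. Hence, for bounded $U',U''$ local to $I',I''$,

$$E[U'U''\mid\mathcal G_{I'}\vee\mathcal G_{I''}]=E[U'\mid\mathcal G_{I'}]\,E[U''\mid\mathcal G_{I''}].\tag{6}$$

The exact likelihood ratio is $\bar\Lambda_I(x)=E[\prod_{t\in I}(1+g_x(z_t))\mid\mathcal G_I]$. Define recursively

$$\Lambda_I^*=\begin{cases}\bar\Lambda_I,&|I|=1,\\ E[\Lambda_{I'}\Lambda_{I''}\mid\mathcal G_I],&|I|>1,\end{cases}\qquad\qquad\Lambda_I=\min(\Lambda_I^*,1+\eta).$$

By (6) and induction, $0\le\Lambda_I\le\bar\Lambda_I$. The total lost mass, and the mass lost in the last truncation, are

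$$\delta_I=\frac1M\sum_xE\big(1-\Lambda_I(x)\big),\qquad\rho_I=\frac1M\sum_xE\big(\Lambda_I^*(x)-1-\eta\big)_+.$$

Write $1-\Lambda_{I'}\Lambda_{I''}=(1-\Lambda_{I'})+\Lambda_{I'}(1-\Lambda_{I''})$. Given the observations preceding $I''$, the mean of $1-\Lambda_{I''}(x)$ is nonnegative, because that of $\bar\Lambda_{I''}(x)$ equals one. Therefore

$$\delta_I\le\delta_{I'}+(1+\eta)\delta_{I''}+\rho_I.$$

For $|I|=1$ we have $\delta_I=\rho_I$. Since $(1+\eta)^n\le3$, we obtain

$$\delta_{(0,T]}\le3\sum_I\rho_I.\tag{7}$$

**Step 2.** We dominate $\Lambda_I^*$ by the conditional mean of a martingale. Set $w_t^I=1$ if $|I|=1$. Otherwise set $w_t^I=w_t^{I'}$ for $t\in I'$, and $w_t^I=\Lambda_{I'}w_t^{I''}$ for $t\in I''$. These weights are predictable and local to $I$, and $0\le w_t^I(x)\le(1+\eta)^n\le3$. We claim that

$$\Lambda_I^*(x)\le1+E[\Sigma_I(x)\mid\mathcal G_I],\qquad\Sigma_I(x)=\sum_{t\in I}w_t^I(x)g_x(z_t).\tag{8}$$

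For $|I|=1$ this is an equality. If it holds on both halves, then

$$\Lambda_{I'}\Lambda_{I''}\le\Lambda_{I'}+\Lambda_{I'}E[\Sigma_{I''}\mid\mathcal G_{I''}]\le1+E[\Sigma_{I'}\mid\mathcal G_{I'}]+\Lambda_{I'}E[\Sigma_{I''}\mid\mathcal G_{I''}].$$

By (6), the right side equals $1+E[\Sigma_I\mid\mathcal G_{I'}\vee\mathcal G_{I''}]$. Conditioning on $\mathcal G_I$ proves (8).

**Step 3.** Fix $I$ and put $\xi_t(x)=w_t^I(x)g_x(z_t)/(3\epsilon)$. For a nonempty set or tuple $K$ of indices, let $\xi_t(K)$ be the average of $\xi_t$ over $K$. For every set $K$, the assumptions give

$$|\xi_t(K)|\le1,\qquad E_{t-1}\xi_t(K)=0,\qquad E_{t-1}\xi_t(K)^2\le1/|K|.\tag{9}$$

We show that, with probability at least $1-e^{-2\ell}$,

$$\sum_{t\in I}\xi_t(K)^2\le C\Big(\frac{\ell|I|}{|K|}+\ell^3\Big)\quad\text{for all nonempty }K\subset\mathcal X.\tag{10}$$

This is a martingale form of a restricted isometry bound. As in [8, 15], we use Maurey's sampling method.

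Let $\theta\in\{2^{-1},\dots,2^{-n}\}$ and $j=\lceil64\ell/\theta^2\rceil$. For $\mathbf x\in\mathcal X^j$ let $A_t(\mathbf x)$ be the event $|\xi_t(\mathbf x)|>\theta/2$. The variable $\exp\sum_{t\in I}(1_{A_t}-2P_{t-1}(A_t))$ has mean at most one. By Markov's inequality and a union bound, outside an event of probability $ne^{-4\ell}\le e^{-2\ell}$,

$$\sum_{t\in I}1_{A_t(\mathbf x)}\le2\sum_{t\in I}P_{t-1}(A_t(\mathbf x))+j\ln M+4\ell\tag{11}$$

for all $\theta$ and $\mathbf x$.

Now average (11) over $\mathbf x\in K^j$. For any vector $\xi\in[-1,1]^{\mathcal X}$, Hoeffding's inequality shows that the proportion of tuples with $|\xi(\mathbf x)-\xi(K)|>\theta/4$ is at most $2e^{-2\ell}\le1/(2T)$. The averaged left side is therefore at least half the number of $t$ with $|\xi_t(K)|>\theta$. By Fubini's theorem and (9), the average of $P_{t-1}(A_t(\mathbf x))$ is at most

$$P_{t-1}\big(|\xi_t(K)|>\theta/4\big)+\frac1{2T}\le\frac{16}{\theta^2|K|}+\frac1{2T}.$$

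Consequently

$$\theta^2\,\#\{t\in I:|\xi_t(K)|>\theta\}\le C\big(|I|/|K|+\ell^2\big).$$

For $|u|\le1$ we have $u^2\le T^{-2}+4\sum_\theta\theta^21\{|u|>\theta\}$. Summing over the $n$ values of $\theta$ gives (10).

**Step 4.** We now use the memory bound. The set $K=\{x:\Lambda_I^*(x)>1+\eta\}$ is $\mathcal G_I$-measurable, so it ranges over a deterministic family of at most $4^S$ sets. By (8),

$$\rho_I\le E\Big[\frac{|K|}M\Big(3\epsilon\sum_{t\in I}\xi_t(K)-\eta\Big)\Big],\tag{12}$$

where an empty $K$ contributes zero.

For all real $u$ we have $e^{u-u^2/2}\le1+u+u^2/2$ (cf. [2]). Together with (9), this shows that for every deterministic $K$ and $\gamma>0$,

$$E\exp\sum_{t\in I}\Big(\gamma\xi_t(K)-\frac{\gamma^2}2\big(\xi_t(K)^2+|K|^{-1}\big)\Big)\le1.$$

Hence, outside an event of probability $4^Se^{-4S}\le e^{-2\ell}$, the exponent is at most $4S$ for every set of the family. Take $\gamma=24\epsilon S/\eta$ and use (10). With probability at least $1-2e^{-2\ell}$, the random set $K$ is empty or satisfies

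$$3\epsilon\sum_{t\in I}\xi_t(K)\le\frac\eta2+C\epsilon^2S\ell^4+C\epsilon^2S\ell^2\frac{|I|}{|K|}.$$

If $\kappa_0$ is small, the middle term is at most $\eta/2$. On the exceptional event the variable in (12) is at most $3|I|$. Thus

$$\rho_I\le C\epsilon^2S\ell^2|I|/M+6|I|e^{-2\ell}.$$

**Step 5.** Since $\sum_I|I|=(n+1)T$, inequality (7) gives $\delta_{(0,T]}\le C(\ell^3\epsilon^2ST+1)/M$. In the original experiment,

$$P(x\in\mathcal L)=\frac1M\,E\sum_{x\in\mathcal L}\bar\Lambda_{(0,T]}(x)\le\frac{(1+\eta)J}M+\delta_{(0,T]}.$$

This proves (2). ∎

### 4.2 Proof of Theorem 2

**Step 1.** We record three properties of the rate. Taking $M=1$ in (3) gives $r_0\ge1/N$. For $t\ge1$ we have $a(tM)\ge t^{-\alpha}a(M)$, and so

$$r(N,S/t)\le t^{1+2\alpha}r(N,S)\qquad(1\le t\le S).\tag{13}$$

Finally, put $\beta=(1+2\alpha)/(2+2\alpha)<1$. For all $\Gamma,M\ge1$,

$$\min\{M\Gamma^2\epsilon(M)^2,\ \Gamma a(M)\epsilon(M),\ a(M)^2\}\le\Gamma^{2\beta}r_0.\tag{14}$$

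To see this, evaluate the minimum in (3) at $M\Gamma^{1/(1+\alpha)}$. Since $\epsilon(\cdot)$ is nondecreasing, each of its three terms is at least $\Gamma^{-2\beta}$ times the corresponding term in (14).

For $S>N$ we have $r(N,N)\le Cr(N,S)$. We may therefore assume $S\le N$.

**Step 2.** We pass to independent observations. The $d$-step transition density of $(Y_t)$ is a product of $d$ normal densities with means in $[-L,L]$. It lies between the two functions $\exp(-|x|^2/2\pm C(1+|x|))$.

By Doeblin's condition, the chain converges in total variation at a geometric rate, uniformly in $f$ and $Y_0$. Its invariant density $\pi_f$ obeys the same two bounds. Hence, up to total variation $N^{-2}$, the pairs $(X_i,Z_i)$ and the vector $Y_N$ are independent, $X_i$ and $Y_N$ have density $\pi_f$, and $Z_i=f(X_i)+\mathcal N(0,1)$. The loss is at most $4L^2$, so we may work in this model.

Choose $C_0$ so that

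$$K_w^{-2}\le\varrho(x):=\frac{2^d\pi_f(x)}{K_wp_w}\le1\qquad\text{on }Q_w.\tag{15}$$

Note that $K_w=N^{o(1)}$ and $p_w\ge N^{-8}$. In Steps 3–5 we fix $w$ and drop it from the notation.

**Step 3.** Let $u=f\chi(\cdot-w)$, so that $|u|_2\le L$. The Fourier transform of $\chi$ is $O((1+|\omega|)^{-d-s})$. Hence

$$|u_k|\le C\sum_\pm\int(1+|\omega\pm\pi k|)^{-d-s}\,|F|(d\omega).$$

The sum of the integrand over all $k$ is bounded uniformly in $\omega$. If $q\ge1$ and $|\omega|\le q$, its sum over $|k|_\infty\ge q$ is $O(q^{-s})$. By (4),

$$\sum_{i\ge j}\sum_{k\in B_i}|u_k|\le Ca(M_j)\qquad(j\ge0).\tag{16}$$

It follows that for every integer $h\ge0$ there is a vector $u'$ with at most $h$ nonzero entries such that

$$|u-u'|_2^2\le C\,a(h+1)^2/(h+1).\tag{17}$$

For bounded $h$, take $u'=0$. Otherwise keep as many initial bands as fit into $h/2$ entries. By (16) the remainder has $\ell_1$-norm at most $Ca(h)$. Keep also its $\lfloor h/2\rfloor$ largest entries. Every entry left over is then at most $Ca(h)/h$, which gives (17).

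**Step 4.** Condition on the previous rounds, so that $v$ is fixed and $|v|_2\le L$. By (15),

$$E\xi_k=\langle\varrho\,(u-v),\varphi_k\rangle,\qquad E\xi_k^2\le C/p.$$

Since $|B_j|\le4^dM_j$, both cases of item 3 of the algorithm give

$$m_j+1\ge c\,\frac mN\,\epsilon(M_j)^{-2}\ge\frac{c}{K^2\ln^3N}\,\epsilon(M_j)^{-2}.$$

Apply Chebyshev's inequality to each block, and Hoeffding's inequality to the number of inaccurate blocks. With probability at least $1-e^{-b/8}$,

$$|\widehat\xi_k-E\xi_k|\le C\sqrt{b\,E\xi_k^2/(m_j+1)}.$$

If $m_j<b$, this holds trivially for $\widehat\xi_k=0$. The number of cubes, rounds and indices is polynomial in $N$. So, for suitable $C_1$ and $C_2$, with probability at least $1-N^{-2}$ all the estimates satisfy

$$|\widehat\xi_k-E\xi_k|\le\tau_j/2\qquad(k\in B_j).\tag{18}$$

We work on this event.

**Step 5.** We show that each round contracts the error. We have $v_k+E\xi_k=u_k+\psi_k$, where $\psi=(1-\varrho)(v-u)$. By (15), $|\psi|_2\le(1-K^{-2})|v-u|_2$.

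Let $z$ be the soft-thresholded vector, with $z_k=0$ beyond band $j_*$. Soft thresholding is 1-Lipschitz, and $|\operatorname{soft}_\tau(t+t')-t|\le\min(|t|,2\tau)$ whenever $|t'|\le\tau$. Therefore

$$|z-u|_2\le(1-K^{-2})|v-u|_2+D,\tag{19}$$

where, by (16) and (14),

$$D^2=\sum_{j\le j_*}\sum_{k\in B_j}\min(u_k^2,4\tau_j^2)+\sum_{j>j_*}\sum_{k\in B_j}u_k^2\le C\,\Gamma^{2\beta}r_0\ln N.$$

Let $A$ index the $S$ largest entries of $z$. Take $u'$ from (17) with $h=\lfloor S/(8K^4)\rfloor$, and put $A'=\operatorname{supp}u'\setminus A$. Then

$$z_A-u'=(z-u')_{A\cup A'}-z_{A'}.$$

At least $S-h$ indices of $A$ lie outside $\operatorname{supp}u'$, and the entry of $z$ at each of them dominates all entries of $z_{A'}$. Thus

$$|z_{A'}|_2^2\le\frac h{S-h}|z-u'|_2^2\le\frac{|z-u'|_2^2}{4K^4}.$$

It follows that $|z_A-u|_2\le(1+K^{-2}/2)|z-u|_2+3|u-u'|_2$. The final projection cannot increase the distance to $u$. By (19), the next iterate $v^+$ satisfies

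$$|v^+-u|_2\le(1-K^{-2}/2)|v-u|_2+2D+3|u-u'|_2.\tag{20}$$

By (17), $|u-u'|_2^2\le CK^Ca(S)^2/S$. After $R$ rounds the initial error has been multiplied by at most $1/N$. Hence

$$|v^w-u|_2^2\le CK_w^C\,p_w^{-\beta}\,r(N,S)\ln^5N.\tag{21}$$

**Step 6.** The region $|x|>3\sqrt{\ln N}$ has $\pi_f$-probability at most $N^{-2}$. On its complement, $f$ is the sum of the localized functions treated by the algorithm. Each point lies in $2^d$ cubes. By (15) and (21), the risk is at most

$$CN^{-2}+C\,r(N,S)\ln^5N\sum_{w\in\mathbf Z^d}K_w^C\,p_w^{1-\beta}.$$

The series converges because $\beta<1$.

It remains to count bits. Clip the observations to $[-N,N]$, which changes them with negligible probability. Round all stored numbers down to a dyadic grid of mesh $N^{-C}$. This preserves membership in the cubes $Q_w$. Within a cube, the statistics and the fitted functions have Lipschitz constants polynomial in $N$. For large $C$, rounding therefore changes each estimate by less than $\tau_j/2$, which (18) allows for. It adds at most $1/N$ to the right side of (20) and to the output. The risk bound is unaffected.

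Each cube needs $O(S\ln^2N)$ numbers, and there are $O(\ln^{d/2}N)$ cubes. The total is $O(S\ln^{3+d/2}N)$ bits, and the number of operations is polynomial in $N$.

Given a budget of $S$ bits, run the algorithm with parameter $\lfloor cS/\ln^{3+d/2}N\rfloor$ and apply (13). If that parameter is zero, predict $0$. This suffices because $r(N,S)\ge S^{-1-2\alpha}$. ∎

### 4.3 Proof of Theorem 3

Take $\sigma=1$ and $Y_0=0$. We may assume $|\widehat y|\le L$. We first embed a regression with independent observations into (1).

**Step 1.** Let $Q=(\frac12,1)\times(0,\frac12)^{d-1}$, and let $Q'$ be the concentric cube of side $\frac14$. Fix a smooth $\mathbf Z^d$-periodic function $G$ with values in $[0,1]$, equal to $1$ on $Q'$ and to $0$ on $[0,1)^d\setminus Q$.

For an integer $q\ge1$ put $\mathcal X=\{1,\dots,q\}^d$ and $M=q^d$. The functions $\phi_x(\theta)=\sqrt2\cos(8\pi x^T\theta)$, $x\in\mathcal X$, are orthonormal for the uniform probabilities on both $Q$ and $Q'$. With $h=1/\ln N$, define

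$$u_\lambda=G\sum_{x\in\mathcal X}\lambda_x\phi_x,\qquad f_\lambda(y)=u_\lambda(y/h).$$

The Fourier coefficients of $G$ decrease rapidly. So the integral in Definition 2 is at most $Ch^{-s}(1+q/W)^s|\lambda|_1$, and

$$f_\lambda\in\mathcal B_s^d(L,W)\quad\text{whenever}\quad|\lambda|_1\le A:=c\,a(M)\ln^{-s}N.\tag{22}$$

Consider $N$ independent observations

$$z=(\Theta,\zeta),\qquad\Theta\text{ uniform on }Q,\qquad\zeta=u_\lambda(\Theta)+\mathcal N(0,\tfrac12).\tag{23}$$

We claim that, for every prior on the ball (22),

$$\mathcal R\big(N,S;\mathcal B_s^d(L,W)\big)\ge c\inf E|\widehat\lambda-\lambda|_2^2-CN^{-3}.\tag{24}$$

The infimum is over recursive estimates in model (23) with $S'=S+\lceil C\ln N\rceil$ bits.

**Step 2.** We simulate the autoregression by discrete Gaussian smoothing (cf. [12]). Let $\theta_1,\theta_2,\dots$ be independent and uniform on $[0,1)$. Put $\theta_t=0$ for $t\le0$, and $\Theta_t=(\theta_t,\dots,\theta_{t-d+1})$. Let

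$$\zeta_t=u_\lambda(\Theta_{t-1})+\mathcal N(0,\tfrac12),$$

with independent noises. Let $[\zeta_t]$ be $\zeta_t$ clipped to $[-N,N]$ and rounded to a multiple of $N^{-4}$. Draw $y_t$ from the lattice $h(\theta_t+\mathbf Z)$ with probabilities proportional to $e^{-(y-[\zeta_t])^2}$.

Poisson summation gives, uniformly in $\theta$ and $\zeta$,

$$\frac h{\sqrt\pi}\sum_{i\in\mathbf Z}e^{-(h(\theta+i)-\zeta)^2}=1+O(e^{-\pi^2/h^2}).$$

Given the past and $\zeta_t$, the density of $y_t$ is therefore that of $\mathcal N([\zeta_t],\frac12)$, up to a factor of this form. Also $u_\lambda(\Theta_{t-1})=f_\lambda(Y_{t-1})$, by periodicity. So the law of $y_t$ given the past is within total variation $CN^{-4}$ of $\mathcal N(f_\lambda(Y_{t-1}),1)$. The whole path is within $CN^{-3}$ of (1).

Call a time $t$ *active* if $\Theta_t\in Q$. An active window has its newest coordinate above $\frac12$ and all the others in $(0,\frac12)$. Hence active windows are disjoint and contain no initial values. Condition on the following variables, whose joint law does not depend on $\lambda$:

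- the indicators $1\{\theta_t>\frac12\}$ for $t\le N$;
- the $\theta_t$ outside active windows;
- the $\zeta_t$ for which $t-1$ is inactive;
- the seeds of the lattice sampling and of the predictor.

The active times $t_1<t_2<\dots$ are then fixed. The pairs $z_i=(\Theta_{t_i},\zeta_{t_i+1})$ with $t_i<N$ are independent and have the law (23).

After reading $z_i$, a simulator keeps $V_{t_i}$ and $[\zeta_{t_i+1}]$, which takes at most $S'$ bits. From these and $z_{i+1}$ it can generate $y_{t_i+1},\dots,y_{t_{i+1}}$ and advance the predictor.

The time $N$ is active with probability $2^{-d}$. In that case $\Theta_N$ is uniform on $Q$ and independent of the $z_i$, and $\widehat y$ is a function of $\Theta_N$ and the simulator's last state. Let $\widehat\lambda_x$ be the coefficient of $\phi_x$ in this function of $\Theta_N$, restricted to $Q'$. Since $G=1$ on $Q'$, Bessel's inequality proves (24).

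For the regression of Comment 2 the simulation is simpler. Each coordinate of a regressor is generated from its own uniform $\theta$ and a centered $\zeta$, and independent $\mathcal N(0,\frac12)$ noise is added to each response.

**Step 3.** We obtain the term $a(S)^2/S$. Let $M$ be the least $d$-th power with $M\ge16S'$, and let $\lambda$ be uniform on $\{\pm A/M\}^M$. For a fixed seed, $\widehat\lambda$ takes at most $2^{S'}$ values. By Hoeffding's inequality, the probability that any of them has fewer than $M/4$ wrong signs is at most $2^{S'}e^{-M/8}\le\frac12$. Hence

$$E|\widehat\lambda-\lambda|_2^2\ge\frac{A^2}{8M}\ge\frac{a(S)^2}S\ln^{-\kappa}N.\tag{25}$$

**Step 4.** We turn to $r_0$. Let $c_0=\min\{1/2,1/(16\kappa_1)\}$. Choose a point $M_*$ at which the minimum in (3) is at least $r_0/2$, and let $M$ be the least $d$-th power with $M\ge M_*/c_0$. The minimum at $M$ is then at least $cr_0$. Since $a(M)^2\ge c/N$, we have $M\le N^C$. We may thus assume $S'\ge\ln(2MN)$.

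With $A$ as in (22), put

$$\tau=\min\{\epsilon(M)\ln^{-5}N,\ A\},\qquad k=\lfloor\min(c_0M,A/\tau)\rfloor\ge1.$$

Then $k\tau\le A$, and

$$k\tau^2\ge\tfrac12\min(c_0M\tau^2,A\tau)\ge r_0\ln^{-\kappa}N.\tag{26}$$

It remains to find a prior under which $E|\widehat\lambda-\lambda|_2^2\ge ck\tau^2$.

Suppose first that $\epsilon(M)^2\le2/N$. Give $k$ fixed coordinates independent values $\pm\tau$, and set the others to zero. Changing one sign changes the law of the sample by Kullback–Leibler divergence at most $4N\tau^2\le1$. Assouad's lemma [18] gives the required bound, for any amount of memory.

In the remaining case,

$$\tau^2\le\frac{2\min(1,M/N)}{S\ln^{10}N}.\tag{27}$$

Draw $x_1,\dots,x_k$ independently and uniformly from $\mathcal X$, and set $\lambda_x=\tau\,\#\{j:x_j=x\}$.

**Step 5.** We check that Theorem 1 applies to each $x_j$. Condition on the other indices, and subtract their known contribution from $\zeta$. For $x_j=x$, the response is then $\mathcal N(m,\frac12)$ with

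$$m=\sqrt2\,\tau G(\Theta)\cos\vartheta,\qquad\vartheta=8\pi x^T\Theta.$$

Given $\Theta$, condition this response on $|\zeta|\le\ln N$. This changes the law of the whole sample by $o(1)$ in total variation.

Relative to the case $m=0$, the conditioned density is $e^{H(z,\vartheta)}$, where $H=2m\zeta-\Phi(m)$ and $\Phi$ is the logarithmic moment generating function of $2\zeta$. We have $|\Phi'|\le2\ln N$ and $0\le\Phi''\le4\ln^2N$. Since $\tau\ln N\to0$, the function $H$ and its first two derivatives in $\vartheta$ are $O(\tau\ln N)$.

As reference measure $p$ take the law with relative density $\frac1{2\pi}\int_0^{2\pi}e^{H(z,\vartheta)}d\vartheta$. Under $p$, the vector $\Theta$ is still uniform on $Q$. The ratio of $e^H$ to its average has mean one in $\vartheta$, and its second derivative is $O(\tau\ln N)$. Its Fourier expansion shows that the observations have density $1+g_x$ with respect to $p$, where

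$$g_x(z)=\sum_{l\ne0}c_l(z)\,e^{8\pi il\,x^T\Theta},\qquad|c_l(z)|\le\frac{C\tau\ln N}{l^2},$$

and the $c_l$ do not depend on $x$.

For each $l\ne0$, the exponentials indexed by $x$ are orthonormal on $Q$. The triangle inequality in $l$ gives Assumptions 1 and 2 with $\epsilon=C\tau\ln N$. With $\ell=\ln(2MN)$, the bounds (27) and $S'\le CS\ln N$ imply

$$\epsilon^2S'\ell^5\to0,\qquad\ell^3\epsilon^2S'N/M\to0.$$

By Theorem 1, every list $\mathcal L$ of size at most $2k$ computed from the last state satisfies

$$P(x_j\in\mathcal L)\le2\kappa_1c_0+o(1)\le\tfrac14\qquad(j=1,\dots,k).\tag{28}$$

**Step 6.** Let $\mathcal L=\{x:\widehat\lambda_x\ge\tau/2\}$ if this set has at most $2k$ elements, and $\mathcal L=\emptyset$ otherwise. Consider the event $|\widehat\lambda-\lambda|_2^2\le k\tau^2/16$.

An index with $\lambda_x=0$ and $\widehat\lambda_x\ge\tau/2$ contributes at least $\tau^2/4$ to the squared error. On our event there are at most $k/4$ such indices, so the set is not discarded. An index of multiplicity $i\ge1$ that is missing from the list contributes at least $(i-\frac12)^2\tau^2\ge i\tau^2/4$. So on our event $x_j\in\mathcal L$ for at least $3k/4$ values of $j$.

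By (28), the event has probability at most $1/3$. Therefore $E|\widehat\lambda-\lambda|_2^2\ge k\tau^2/24$.

Combine this with (24), (25) and (26). The term $CN^{-3}$ is negligible because $r(N,S)\ge1/N$. The theorem follows after increasing $\kappa$. ∎

### 4.4 Proof of the corollaries

**Step 1.** Let $W=1$, so that $a(M)=M^{-\alpha}$ and $a(S)^2/S=S^{-1-2\alpha}$. Up to a constant factor, $r_0$ is the larger of the two suprema obtained by keeping one term of $\epsilon(M)^2$.

The term $1/N$ gives $N^{-\beta}$, attained at $M=N^{1/(2+2\alpha)}$. If $S>N$, this dominates everything else in both (3) and (5).

Let $S\le N$ and $P=NS$. For the second term, the minimum in (3) is nonincreasing on $M\ge N$. On $[1,N]$ it equals

$$\min\{M^2/P,\ M^{1/2-\alpha}P^{-1/2},\ M^{-2\alpha}\}.$$

This expression increases up to $M'=P^{1/(3+2\alpha)}\le N$. It equals its middle term between $M'$ and $M''=P^{1/(1+2\alpha)}$, and decreases afterwards. Its value at $M'$ is a weighted geometric mean of $N^{-\beta}$ and $S^{-1-2\alpha}$.

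If $\alpha\ge\frac12$, the maximum is at $M'$. The third term of (5) is at most the value at $M''$, so it is also dominated by the first two terms.

If $\alpha<\frac12$, the maximum is at $\min(M'',N)$, and it equals the third term of (5).

This proves (5). The formula for $\mu$ follows by solving for the least $S$ at which the last two terms are at most $N^{-\beta}$.

**Step 2.** The class $\mathcal F_N^d(L,\nu)$ contains $\mathcal B_1^d(\min(L,1),N^\nu)$. Its members satisfy (4) with $s=1$, $W=N^\nu$ and constant $\max(L,1)$. So both theorems apply.

If $\nu d\ge1$, then $a(N)=1$, and the choice $M=N$ gives $r_0\ge\min(N,S)^{-1/2}$. Conversely,

$$r(N,S)\le S^{-1}+\sup_M\epsilon(M)\le3\min(N,S)^{-1/2}.\qquad∎$$

## References

[1] A. Barron, "Universal approximation bounds for superpositions of a sigmoidal function", *IEEE Trans. Inf. Theory*, v. 39, 1993.

[2] B. Bercu and A. Touati, "Exponential inequalities for self-normalized martingales with applications", *Ann. Appl. Probab.*, v. 18, 2008.

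[3] Y. Dagan and O. Shamir, "Detecting correlations with little memory and communication", *COLT*, 2018.

[4] D. Donoho and I. Johnstone, "Minimax risk over $\ell_p$-balls for $\ell_q$-error", *Probab. Theory Related Fields*, v. 99, 1994.

[5] G. Fort, A. Juditsky and J. Liang, "Stochastic mirror descent under dependent observations", arXiv:2610.41251.

[6] S. Garg, P. Kothari, P. Liu and R. Raz, "Memory-sample lower bounds for learning parity with noise", *APPROX/RANDOM*, 2021.

[7] S. Garg, R. Raz and A. Tal, "Extractor-based time-space lower bounds for learning", *STOC*, 2018.

[8] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices", *SODA*, 2016.

[9] P. Jain, A. Tewari and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation", *NIPS*, 2014.

[10] A. Juditsky and B. Delyon, "On minimax prediction for nonparametric autoregressive models", 2000.

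[11] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[12] C. Peikert, "An efficient and parallel Gaussian sampler for lattices", *CRYPTO*, 2010.

[13] M. Quan and Z. Lin, "Optimal one-pass nonparametric estimation under memory constraint", arXiv:2208.08668.

[14] R. Raz, "Fast learning requires good memory: a time-space lower bound for parity learning", *FOCS*, 2016; "A time-space lower bound for a large class of learning problems", *FOCS*, 2017.

[15] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements", *Comm. Pure Appl. Math.*, v. 61, 2008.

[16] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation", *NIPS*, 2014.

[17] J. Steinhardt and J. Duchi, "Minimax rates for memory-bounded sparse linear regression", *COLT*, 2015.

[18] A. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

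[19] T. Zhang and N. Simon, "A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids", arXiv:2104.00846.

[20] "An optimal memory lower bound for learning parity with noise", arXiv:2612.49123.

[21] "Sample–memory tradeoffs for one-pass learning with noisy labels", arXiv:2612.50783.
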